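# Top-label calibration and the price of conditioning on more labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-label calibrated classifier reports a confidence that is correct given the predicted label. We ask what it costs for this confidence to be correct given the $J$ highest-ranked labels and their probabilities. We consider distribution-free post-hoc calibration with a large number $L$ of classes, a small calibration error $\varepsilon$, and outputs that need not be normalized. Fix $K$, and let the sample size lie sufficiently far between $L^K/\varepsilon^2$ and $L^{K+1}/\varepsilon^2$. Up to an arbitrarily small constant, we determine the minimax increase in Brier score among calibrators that nearly preserve accuracy. It is $0$ for $J\le K$, $1/8$ for $(K,J)=(1,2)$, and $1/(4K)$ when the whole vector is displayed. In the last case, a fixed Brier allowance $\eta<1/2$ with $1/(4\eta)\notin\mathbb N$ takes $\Theta(L^{\lceil 1/(4\eta)\rceil}/\varepsilon^2)$ samples.

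We also consider displaying the whole vector while keeping fractions $a$ of the accuracy and $\rho$ of the Brier skill, all up to a small tolerance $\gamma$. Given fresh unlabeled points at prediction time, $O_\gamma(L)$ labels suffice if $\rho\le\min\{1/4,(1-a)/3\}$, and $L^{\Omega(1/\gamma)}$ are needed otherwise. Without unlabeled points, the lower bound holds for every $\rho>0$.

## 1 Introduction

Consider a diagnostic tool that says "pneumonia, with probability 0.7". Confidence calibration (Guo et al., 2017) checks this number against all cases that received a confidence of 0.7. Gupta and Ramdas (2022) argued that it should be checked against the cases that received the same report, diagnosis included, and named this requirement top-label calibration. They achieved it by running histogram binning (Zadrozny and Elkan, 2001) within each predicted class. With $k$ points per bin, the expected error is essentially at most $\sqrt{1/(2k)}$. For $L$ balanced classes, error $\varepsilon$ therefore costs about $L/\varepsilon^2$ samples.

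Now suppose the tool adds "and otherwise probably bronchitis". The same argument asks us to condition on the runner-up too. Only one binary claim is being checked, as in the multiclass-to-binary (M2B) notions of Gupta and Ramdas, so one might hope that their guarantee extends. We show that it does not extend even by one label without a constant loss in Brier score or accuracy, and we find how much each further factor of $L$ in the sample size recovers.

Counting bins does not answer this question. A calibrator may re-rank labels, randomize, or display irrelevant labels to mask relevant ones. We will see that such masking can help, so a lower bound has to allow for it.

Several earlier results are close to ours. Gopalan, Hu and Rothblum (2024) proved that *testing* canonical calibration takes exponentially many samples in $L$, which does not imply that achieving it is hard. Bairaktari and Nguyen (2025) gave recalibrators that nearly preserve the Brier score. Their error is an $\ell_p$ norm over mass-weighted bins with $p>1$, which excludes the expected calibration error. They also observed that rounding a probability vector to a fixed precision leaves only polynomially many bins. That observation yields an exponent $O(1/\eta)$ in our setting, and we find the optimal exponent. Peng (2025) proved dimension-dependent bounds for adversarial sequences. Hu, Tian and Yang (2026) gave a tight bound for online recalibration of binary outcomes. We know of no earlier matching bounds in the number of classes for the problems studied here.

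Section 2 defines calibration conditional on a list. Section 3 gives matching bounds for the additive loss in Brier score, and Section 4 gives a sharp threshold for relative guarantees. The algorithms, hard distributions and proofs are in Appendices A, B and C.

## 2 Extending top-label calibration to displayed lists

Let $(X,Y)\sim P$ take values in $\mathcal X\times[L]$. A *predictor* maps $X$, possibly using independent randomness, to a vector $h\in[0,1]^L$ and a ranking $c^{(1)},\dots,c^{(L)}$ of the labels. The values $h^{(k)}=h_{c^{(k)}}$ must be nonincreasing in $k$. We write $c=c^{(1)}$. The report of depth $J$ is $R_J=(c^{(k)},h^{(k)})_{k\le J}$, and its expected calibration error is

$$
\mathrm{ECE}_J(h)=\mathbb E\,\big|P(Y=c\mid R_J)-h_c\big|.
$$

Thus $\mathrm{ECE}_1$ is the top-label-ECE of Gupta and Ramdas. By Jensen's inequality, $\mathrm{ECE}_J$ is nondecreasing in $J$. If ties are broken by a fixed rule, $\mathrm{ECE}_L$ is at most the *canonical error* $\mathbb E\|\mathbb E[e_Y\mid h]-h\|$. Here $e_l$ is the $l$-th basis vector and $\|\cdot\|$ is the Euclidean norm.

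**Example 1.** Take two equally likely feature values.

| Feature | Prediction | Law of $Y$ |
|---|---|---|
| $x$ | $(0.7,\ 0.3,\ 0)$ | $(0.45,\ 0.55,\ 0)$ |
| $x'$ | $(0.7,\ 0,\ 0.3)$ | $(0.95,\ 0,\ 0.05)$ |

Then $\mathrm{ECE}_1=0$ and $\mathrm{ECE}_2=0.25$. The runner-up reveals the direction in which the confidence is wrong. ∎

A constant predictor is easy to calibrate, so we also track accuracy and Brier skill:

$$
\mathrm{Acc}(h)=P(Y=c),\qquad S(h)=\mathbb E[2h_Y-\|h\|^2]=1-\mathbb E\|h-e_Y\|^2 .
$$

A loss in skill is the same as an increase in Brier score. A *calibrator* receives a base model $g:\mathcal X\to\Delta^{L-1}$ and a dataset $\mathcal D$ of $n$ i.i.d. points from $P$, and returns a predictor. For a deterministic map such as $g$, ties go to the smaller label, and $c_g$ denotes the top label.

**Definition 1.** For $\varepsilon,\eta,\zeta\ge0$, a calibrator is *$(\varepsilon,\eta,\zeta)$-valid at depth $J$* if, for every $\mathcal X$, $g$ and $P$,

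$$
\mathbb E[\mathrm{ECE}_J(h)]\le\varepsilon,\qquad \mathbb E[S(h)]\ge S(g)-\eta,\qquad \mathbb E[\mathrm{Acc}(h)]\ge \mathrm{Acc}(g)-\zeta .
$$

The outer expectations are over $\mathcal D$ and any randomness used in fitting.

**Remark 1 (Terminology).** The top-$K$-label calibration of Gupta and Ramdas checks each rank conditionally on its own label and probability. We check only the first rank, conditionally on the whole list.

## 3 Matching bounds for the loss in Brier score

For $1\le K\le J$, put $d=J-K$ and define

$$
\eta_{K,J}=\max_{t\in\{1,2,\dots\}}\ \frac{td}{(t+d)(K+t)^2}.
$$

Both $t/(K+t)^2$ and $d/(t+d)$ are nonincreasing for $t\ge K$, so some $t\le K$ attains the maximum. Taking $t=K$, and using $t/(K+t)^2\le 1/(4K)$, gives

$$
\frac1{4K}-\frac1{4J}\ \le\ \eta_{K,J}\ \le\ \frac1{4K}. \tag{1}
$$

| $\eta_{K,J}$ | $J=1$ | $J=2$ | $J=3$ | $J=4$ | $J=5$ | $J\to\infty$ |
|---|---|---|---|---|---|---|
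| $K=1$ | 0 | 1/8 | 1/6 | 3/16 | 1/5 | 1/4 |
| $K=2$ | | 0 | 1/18 | 2/27 | 1/12 | 1/8 |
| $K=3$ | | | 0 | 1/32 | 1/24 | 1/12 |

**Theorem 1.** *Fix $K\ge1$ and $\gamma\in(0,1)$. There is $C=C(K,\gamma)$ such that the following hold whenever $L\ge C$ and $0<\varepsilon\le1/C$.*

*(a) If $K\le J\le L$ and $n\ge CL^K/\varepsilon^2$, Algorithm 1 is $(\varepsilon,\eta_{K,J}+\gamma,\gamma)$-valid at depth $J$. For $J=L$, its output lies in the simplex and has expected canonical error at most $\varepsilon$.*

*Conversely, consider any calibrator that is $(\varepsilon,\eta,\zeta)$-valid at depth $J$, even one that knows the marginal $P_X$.*

*(b) If $J>K$ and $n\le L^{K+1}/(C\varepsilon^2)$, then $\eta+\zeta\ge\eta_{K,J}-\gamma$.*

*(c) If $J=L$ and $n\le L^{K+1}/(C\varepsilon^2)$, then $\eta\ge1/(4K)-\gamma$, whatever $\zeta$ is.*

*(d) If $J\ge1$ and $n\le L/(C\varepsilon^2)$, then $\min\{\eta,\zeta\}\ge1/2-\gamma$.*

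The optimal loss is thus a step function of the exponent of $L$. Part (d) shows that the order $L/\varepsilon^2$ for top-label calibration cannot be improved by changing the predicted label. Part (b) shows that conditioning on the runner-up costs either another factor of $L$ in samples or a combined loss of nearly $1/8$.

**Corollary 1.** *Fix $\eta\in(0,1/2)$ such that $1/(4\eta)$ is not an integer. For large $L$ and small $\varepsilon$, the number of samples needed for $(\varepsilon,\eta,1)$-validity at depth $L$ is*

$$
\Theta_\eta\big(L^{\lceil 1/(4\eta)\rceil}/\varepsilon^2\big).
$$

*The same holds if the output must lie in the simplex and have expected canonical error at most $\varepsilon$.*

To see this, let $K=\lceil1/(4\eta)\rceil$ and take $\gamma$ small. The upper bound is part (a). The lower bound is part (c) with $K-1$ in place of $K$, or part (d) if $K=1$. In this regime, one binary claim conditioned on the whole vector is as expensive as Euclidean canonical calibration.

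Algorithm 1 first corrects the base model and then bins on its top $K$ labels. It fills the remaining displayed positions with uninformative padding labels, and caps all other probabilities at the level of the padding. The constant $\eta_{K,J}$ balances the cost of padding against the cost of capping.

In the lower bound, each input has a small set of plausible labels, and any $K+1$ of them identify the input. A report that shows $K+1$ plausible labels, one of them in first place, commits the calibrator to a probability for that particular input. There are too many inputs for these probabilities to be learned.

**Remark 2 (Padding).** For $J<L$, Algorithm 1 is not normalized, and its padding probabilities are not calibrated. Suppose we also require that $\mathbb E h^{(2)}\le P(Y=c^{(2)})+\varepsilon$. Then, for $K=1$ and every $J\ge2$, the conclusion of part (b) can be replaced by $\eta+2\zeta\ge1/4-\gamma$ (Appendix C.2). So when accuracy is preserved, a runner-up whose probability is right on average already costs as much as the whole vector.

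## 4 Relative guarantees and the role of unlabeled data

Theorem 1 concerns keeping all the skill of $g$ up to an additive allowance. We might instead settle for a fixed fraction of it.

**Definition 2.** For $a,\rho\in[0,1]$ and $\gamma\in(0,1)$, a calibrator is *$(a,\rho,\gamma)$-retaining* if, for every $\mathcal X$, $g$ and $P$,

$$
\mathbb E[\mathrm{ECE}_L(h)]\le\gamma,\qquad \mathbb E[\mathrm{Acc}(h)]\ge a\,\mathrm{Acc}(g)-\gamma,\qquad \mathbb E[S(h)]\ge\rho\,S(g)-\gamma .
$$

**Theorem 2.** *Fix $a,\rho\in[0,1]$ and let $\rho^*(a)=\min\{1/4,(1-a)/3\}$.*

*(a) Suppose $\rho\le\rho^*(a)$ and the predictor may draw fresh unlabeled points from $P_X$ for each prediction. Then Algorithm 2 is $(a,\rho,\gamma)$-retaining with $C(\gamma)L$ labeled points. It uses $O(1/\gamma)$ unlabeled points per prediction on average.*

*(b) Suppose $\rho>\rho^*(a)$. There is $\alpha=\alpha(a,\rho)>0$ such that, for $\gamma\le\alpha$ and $L\ge\gamma^{-2}$, every $(a,\rho,\gamma)$-retaining calibrator needs $n\ge L^{\alpha/\gamma}$, even if it knows $P_X$.*

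*(c) For calibrators that have access only to $g$ and $\mathcal D$, the lower bound in (b) holds for every $\rho>0$.*

*(d) For all $a,\rho$ and $L\ge C(\gamma)$, a sample of $C(\gamma)L^{\lceil1/\gamma\rceil}$ labeled points suffices without unlabeled data.*

With fresh unlabeled data, the exponent of $L$ therefore jumps from at most $1$ to $\Theta(1/\gamma)$ as $\rho$ crosses $\rho^*(a)$. Since $\rho^*(1)=0$, keeping all the accuracy makes every positive fraction of the skill expensive. Freshness matters, because a fixed pool of unlabeled points can be counted towards $n$ in part (c).

Algorithm 2 sometimes takes the top label from one point and the remaining probabilities from another. Only one of the two is the test point, and the report does not reveal which. We include it to locate the threshold and do not propose it for practical use.

## 5 Conclusion

Conditioning on everything reported is cheap when the report names one label. In the worst case, each further informative label costs a factor of $L$ in samples, and Theorem 1 gives the loss from doing without it. Theorem 2 determines how much can be recovered by giving up accuracy. These results concern the Brier score and large $L$, and we have not optimized the constants $C$. We leave open the sample complexity exactly at the steps $\eta=1/(4K)$, and the optimal loss when all $J$ displayed probabilities must be jointly calibrated.

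# Appendix

## A Distribution-free calibrators using patching and binning

### A.1 Two standard subroutines

The first subroutine is the patching method of Hébert-Johnson et al. (2018), in a multiclass form similar to that of Zhao et al. (2021). For bounded maps $f,w:\mathcal X\to\mathbb R^L$, expanding the square gives

$$
S(f)-S(w)=\mathbb E\|f-w\|^2+2\,\mathbb E\langle f-w,\ e_Y-f\rangle. \tag{2}
$$

A *test* is a map $\phi:\mathcal X\to\mathbb R^L$ with $\|\phi(x)\|\le\sqrt2$ for all $x$. Its *value* at $f$ is $\mathbb E\langle\phi,e_Y-f\rangle$. The *basic tests* are $g-f$ and $e_{c_g}-e_{c_f}$.

**Lemma 1 (Patching).** *Let $\beta\in(0,1)$ and $B\ge1$. Assign to each $f:\mathcal X\to\Delta^{L-1}$ at most $2^B+4$ tests, including the basic tests, and let $V(f)$ be their largest value. Then*

$$
S(f)\ge S(g)-2V(f),\qquad \mathrm{Acc}(f)\ge\mathrm{Acc}(g)-V(f).
$$

*From $O(B/\beta^4)$ labeled points, one can compute an $f$ with $\mathbb E V(f)\le\beta$.*

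*Proof.* The first inequality is (2) with $w=g$. For the second, the value of $e_{c_g}-e_{c_f}$ is $\mathrm{Acc}(g)-\mathrm{Acc}(f)+\mathbb E[f_{c_f}-f_{c_g}]$, and the last term is nonnegative.

Start from $f_1=g$. In round $i$, let $\phi_i$ be the test of $f_i$ with the largest empirical value on $O(B/\beta^2)$ fresh points. The summands lie in $[-2,2]$. By Hoeffding's maximal inequality, the true value $v_i$ of $\phi_i$ satisfies $\mathbb Ev_i\ge\mathbb EV(f_i)-\beta/2$.

Let $f_{i+1}$ be the pointwise Euclidean projection of $f_i+(\beta/4)\phi_i$ onto the simplex. Projection does not increase the distance to $e_Y$, so

$$
S(f_{i+1})\ge S(f_i)+\beta v_i/2-\beta^2/8 .
$$

Each $S(f_i)$ lies in $[-1,1]$. Over $\lceil16/\beta^2\rceil$ rounds, the average of the $v_i$ is therefore at most $\beta/2$. Return $f_i$ for a uniformly random round $i$. ∎

The second subroutine is multiclass histogram binning.

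**Lemma 2 (Binning).** *Fix $z:\mathcal X\to[B]$. Let $p_z$ be the law of $Y$ in bin $z$. Let $\hat p_z$ be its empirical version from $n\ge2B/\varepsilon^2$ fresh points, taken to be uniform in empty bins. Then*

$$
\mathbb E\|\hat p_{z(X)}-p_{z(X)}\|^2\le\varepsilon^2 .
$$

*The predictor $h=\hat p_{z(X)}$ has expected canonical error at most $\varepsilon$. For any vector map $w$ and classifier $c'$ that are constant on bins,*

$$
\mathbb ES(h)\ge S(w)-\varepsilon^2,\qquad \mathbb E\,\mathrm{Acc}(h)\ge P(Y=c'(X))-2\varepsilon .
$$

*Proof.* A bin holding $n_z\ge0$ points has expected squared error at most $2/(n_z+1)$. If its probability is $\pi_z>0$, then $\mathbb E[1/(n_z+1)]\le1/(n\pi_z)$. Summing with weights $\pi_z$ proves the first claim, and Jensen's inequality bounds the canonical error.

Among maps that are constant on bins, $p_{z(X)}$ has the largest skill, and $h$ falls short of it by their mean squared distance. Finally, in each bin the top label of $\hat p_z$ has true probability within $2\|\hat p_z-p_z\|$ of the largest one. ∎

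### A.2 Formal algorithm for Theorem 1

Let $\beta=1/\lceil18/\gamma\rceil$ and $d=J-K$. Given $f:\mathcal X\to\Delta^{L-1}$, we define the following objects at each $x$. The *named* labels $l_1,\dots,l_K$ are the top $K$ labels of $f$, in order. The *padding* labels are the $d$ smallest-numbered labels that are not named. Let $\tau$ be the smallest minimizer over $[0,f^{(K)}]$ of

$$
\Phi(f,\tau)=d\tau^2+\sum_{k>K}(f^{(k)}-\tau)_+^2 .
$$

Set $w_l=f_l$ for named labels, $w_l=\tau$ for padding labels, and $w_l=\min\{f_l,\tau\}$ for all others. A tilde denotes rounding down to a multiple of $\beta$. The bin of $x$ is

$$
z(x)=(l_1,\dots,l_K,\ \tilde w_{l_1},\dots,\tilde w_{l_K},\ \tilde\tau).
$$

There are at most $B=L^K(1+1/\beta)^{K+1}$ bins.

**Algorithm 1 (Padded top-$K$ binning).**

1. Apply Lemma 1 with the basic tests, the test $f-w$, and the tests $\chi(z(x))e_{l_1(x)}$ for all sign functions $\chi$.
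2. For the resulting $f$, estimate $\hat p_z$ from $\lceil 2B/\varepsilon^2\rceil$ fresh points.
3. If $J=L$, predict $\hat p_{z(x)}$.
4. If $J<L$, set $h_{l_1}=\hat p_{z(x)}(l_1)$, and $h_l=\min\{\tilde w_l,h_{l_1}\}$ for $l\ne l_1$. Rank the named labels first, the padding labels next, and the rest by decreasing value.

### A.3 Formal algorithm for Theorem 2

Let $\beta=1/\lceil C_0/\gamma\rceil$ for a large absolute constant $C_0$. Given a set $F$ of *frequent* labels, write $f=f'+f''$, with $f'$ supported on $F$ and $f''$ on its complement. Let $c''(x)$ be the top label of $f(x)$ outside $F$. Let $v(x)$ be $f_{c''(x)}(x)$ rounded up to a multiple of $\beta$.

**Algorithm 2 (Swap calibrator).**

1. Let $F$ consist of the labels with empirical frequency at least $\beta^2$ among $2\beta^{-4}$ points.
2. On fresh data, apply Lemma 1 with the basic tests, the tests $\pm f''$, and the tests $\chi(c'',v)e_{c''}$ for all sign functions $\chi$.
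3. Build a predictor $h^{\mathrm{bin}}$ by Lemma 2 with $\varepsilon=\beta$, using the bins $(c_f,\tilde f')$.
4. Define $h^{\mathrm{swap}}$ at a test point $X$ as follows.
   - Draw unlabeled points until one of them, $X'$, has $v(X')=v(X)$.
   - Set $(A,A')=(X,X')$ with probability $1/3$, and $(A,A')=(X',X)$ otherwise.
   - Rank $c=c''(A)$ first, with $h_c=v(X)/3$. Set $h_l=f''_l(A')/3$ for $l\ne c$, breaking the remaining ties by label.
5. At each test point, use $h^{\mathrm{swap}}$ with probability $3\rho$ and $h^{\mathrm{bin}}$ otherwise.

If $F=[L]$, use only the basic tests in step 2 and always predict with $h^{\mathrm{bin}}$.

## B Hard distributions from codes

We combine the polynomial set systems of Nisan and Wigderson (1994) with independent sign perturbations in the style of Assouad (1983).

Let $K\ge0$, $m\ge\max\{2,K+1\}$ and $L-1\ge2m^2$. Bertrand's postulate gives a prime $Q$ with $(L-1)/(2m)<Q\le(L-1)/m$, so $Q>m$. Identify $[m]\times\mathbb F_Q$ with a subset of $[L-1]$. Let $\mathcal F$ consist of the graphs over $[m]$ of the polynomials of degree at most $K$. Every $T\in\mathcal F$ has $m$ elements, and

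$$
N:=|\mathcal F|\ge\Big(\frac{L-1}{2m}\Big)^{K+1},\qquad |T\cap T'|\le K\quad\text{for }T\ne T'. \tag{3}
$$

The feature space is $\mathcal F$, and the base model is

$$
g(T)=q\,e_L+(1-q)\mathbf 1_T/m .
$$

The *flat* model has $q=0$, and a *spiked* model has $1/m<q\le1/2$. Let $T^+$ be the support of $g(T)$. Choose a vector $s_T$ supported on $T^+$, with sum zero, whose entries on $T^+$ have absolute value in $[1/(4m),1/(2m)]$. Concatenating blocks $(1,-1)/(2m)$ and at most one block $(1,-\frac12,-\frac12)/(2m)$ does this.

Fix $\sigma\in(0,1/2]$ and a subfamily $\mathcal G\subseteq\mathcal F$, with $\mathcal G=\mathcal F$ unless stated otherwise. Draw independent uniform signs $(\theta_T)_{T\in\mathcal F}$. Let $X$ be uniform on $\mathcal G$, and let $Y$ given $X=T$ have law

$$
p_\theta(T)=g(T)+\sigma\theta_Ts_T .
$$

Coordinatewise, $|p_\theta-g|\le\sigma g$. In the lower bounds, expectations include $\theta$, and we absorb the calibrator's fitting randomness into $\mathcal D$.

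Write $R=R_J$. Given $\mathcal D$, the pair $(X,R)$ is independent of $\theta$, even if the calibrator knows $\mathcal G$. Let $\mu$ be the law of $X$ given $(\mathcal D,R)$, and define

$$
\mathrm{err}=\Big|\sum_T\mu(T)\,p_\theta(T)_c-h_c\Big|,\qquad \kappa=\max\{\mu(T):c\in T^+\},
$$

with $\max\emptyset=0$. Then $\mathbb E[\mathrm{err}]=\mathbb E[\mathrm{ECE}_J(h)]$. The next lemma says that a calibrated report cannot single out an input for which its top label is plausible.

**Lemma 3.** *If $\mathbb E[\mathrm{ECE}_J(h)]\le\varepsilon$, then*

$$
\mathbb E\kappa\le 4m\varepsilon/\sigma+2\sigma\sqrt{n/|\mathcal G|}.
$$

*Proof.* The likelihood factorizes over $T$, so the signs remain independent given $\mathcal D$. Let $\bar\theta_T=\mathbb E[\theta_T\mid\mathcal D]$. Each value of $\theta_T$ has conditional probability at least $(1-|\bar\theta_T|)/2$. Hence, for all real $y$ and $b$,

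$$
\mathbb E\big[|y+b\theta_T|\ \big|\ \mathcal D\big]\ge|b|(1-|\bar\theta_T|).
$$

Fix $(\mathcal D,R)$ and a set $T$ with $c\in T^+$. Conditioning on all signs other than $\theta_T$ gives

$$
\mathbb E[\mathrm{err}\mid\mathcal D,R]\ge\frac{\sigma}{4m}\,\mu(T)(1-|\bar\theta_T|).
$$

It follows that

$$
\kappa\le\frac{4m}{\sigma}\,\mathbb E[\mathrm{err}\mid\mathcal D,R]+\sum_T\mu(T)|\bar\theta_T| .
$$

The last sum has expectation $\mathbb E|\bar\theta_X|$.

Suppose $T$ occurs $n_T$ times in $\mathcal D$. Given $n_T$, the mean of $|\bar\theta_T|$ equals the total variation distance between the two possible laws of its $n_T$ labels. For one label, the KL divergence is at most the $\chi^2$ divergence, which is at most

$$
\sum_{l\in T^+}\frac{(2\sigma g_l)^2}{g_l/2}=8\sigma^2 .
$$

By Pinsker's inequality, the total variation distance is at most $2\sigma\sqrt{n_T}$. Finally, $\mathbb E\sqrt{n_T}\le\sqrt{n/|\mathcal G|}$. ∎

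## C Proofs

### C.1 Proof of Theorem 1(a)

We first show that $\|f-w\|^2\le\eta_{K,J}$ pointwise. As $d\to\infty$, this becomes the known bound $1/(4K)$ on the squared error of best $K$-term approximation (Foucart and Rauhut, 2013, Chapter 2).

A padding label contributes $(f_l-\tau)^2\le\tau^2+(f_l-\tau)_+^2$. Every other unnamed label contributes $(f_l-\tau)_+^2$. So $\|f-w\|^2\le\Phi(f,\tau)$.

The sorted version of $f$ is a convex combination of the vectors $u_m$ that are uniform on the first $m$ coordinates. For $m\le K$, put $\tau_m=0$, so that $\Phi(u_m,\tau_m)=0$. For $m=K+t$, put $\tau_m=t/((t+d)m)$, so that

$$
\Phi(u_m,\tau_m)=\frac{td}{(t+d)m^2}\le\eta_{K,J}.
$$

The same convex combination of the $\tau_m$ lies in $[0,f^{(K)}]$. Since $\Phi$ is jointly convex in the sorted vector and $\tau$, the claim follows.

In particular, $f-w$ is a legitimate test. By (2) and Lemma 1,

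$$
\mathbb ES(w)\ge S(g)-\eta_{K,J}-4\beta,\qquad \mathbb E\,\mathrm{Acc}(f)\ge\mathrm{Acc}(g)-\beta .
$$

Take $C$ large enough that $\varepsilon\le\beta$ and that both stages have enough data.

*Case $J=L$.* Every unnamed label is a padding label, so $\tilde w$ is constant on bins, as is $l_1$. Also $S(\tilde w)\ge S(w)-2\beta$. Lemma 2 now gives all the claims.

*Case $J<L$.* The report $R_J$ is a function of $z(X)$. Lemma 2 and Jensen's inequality give $\mathbb E[\mathrm{ECE}_J]\le\varepsilon$. The accuracy is that of $f$.

It remains to bound the skill. Let $\xi=|h_{l_1}-\tilde w_{l_1}|$. For fixed $f$, the sign tests give

$$
\mathbb E\big|p_z(l_1)-\mathbb E[f^{(1)}\mid z]\big|\le V(f).
$$

Adding the estimation and rounding errors, $\mathbb E\xi\le\varepsilon+\beta+\beta\le3\beta$. For every $l$ we have $h_l\ge w_l-\beta-\xi$. Also $h_l\le w_l$ for $l\ne l_1$, and $h_{l_1}^2\le w_{l_1}^2+2\xi$. Therefore

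$$
\mathbb ES(h)\ge\mathbb ES(w)-2\beta-4\mathbb E\xi\ge S(g)-\eta_{K,J}-18\beta .
$$

Since $18\beta\le\gamma$, this completes the proof. ∎

### C.2 Proof of Theorem 1(b)–(d) and Remark 2

Use the flat model. In each part we choose $m$ and a list length $\ell\le J$, both bounded in terms of $K$ and $\gamma$. We then choose a small $\delta$ and set $\sigma=\varepsilon/\delta$.

For large $C$, the hypotheses and (3) give $\varepsilon\le\delta^2$ and $n\le\delta^4N/\varepsilon^2$. Thus $\sigma\le\delta$, and Lemma 3 gives $\mathbb E\kappa\le5m\delta$. In this subsection, constants in $O(\cdot)$ may depend on $K$ and $\ell$.

Let $H$ be the set of the top $\ell$ labels, and define

$$
\lambda=\mu\{T:\ c\in T,\ |T\cap H|>K\}.
$$

By (3), each $(K+1)$-subset of $H$ lies in at most one $T$. Hence

$$
P(c\in X,\ |X\cap H|>K)=\mathbb E\lambda\le\ell^{K+1}\,\mathbb E\kappa=O(\delta). \tag{4}
$$

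Since $\|p_\theta-g\|_1\le\delta$, validity and (2) imply

$$
\eta\ge\mathbb E\|h-g(X)\|^2-2\delta,\qquad \zeta\ge P(c\notin X)/m-2\delta. \tag{5}
$$

**Part (b).** Take $\ell=\min\{J,K+\lceil1/\gamma\rceil\}$ and $d=\ell-K$. By (1), $\eta_{K,\ell}\ge\eta_{K,J}-\gamma/4$. Let $t\le K$ attain $\eta_{K,\ell}$, and take $m=K+t$.

Suppose $|X\cap H|\le K$, and put $b=h^{(\ell)}$. At least $d$ labels outside $X$ have value at least $b$. At least $t$ labels in $X$ have value at most $b$. So

$$
\|h-g(X)\|^2\ge db^2+t(1/m-b)_+^2\ge\frac{td}{(t+d)m^2}=\eta_{K,\ell}.
$$

By (4), this case has probability at least $1-P(c\notin X)-O(\delta)$. Adding the inequalities in (5), and using $\eta_{K,\ell}\le1/m$, gives $\eta+\zeta\ge\eta_{K,\ell}-O(\delta)$. Choose $\delta$ small.

**Remark 2.** Take $K=1$ and $m=\ell=2$, and let $E=\{c\in X,\ c^{(2)}\notin X\}$. By (4) and (5), $P(E^c)\le2\zeta+O(\delta)$. On $E$, the other element of $X$ has value at most $h^{(2)}$, so

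$$
\|h-g(X)\|^2\ge(1/2-h^{(2)})_+^2\ge1/4-h^{(2)} .
$$

The extra requirement gives $\mathbb Eh^{(2)}\le P(E^c)/2+O(\delta)$. Hence

$$
\eta\ge\tfrac14-\tfrac34P(E^c)-O(\delta)\ge\tfrac14-2\zeta-O(\delta).
$$

**Part (c).** Here the calibrator may often choose $c\notin X$ in order to escape (4). Doing so lowers the calibrated confidence, which caps every other entry of $h$. We show that the cap cancels the gain.

Take $m=2K$ and $\ell>m$. Fix $(\mathcal D,R)$, which determines $h$ because $J=L$. Put

$$
b_k=mh^{(k)},\qquad u=\mu\{T:c\in T\},\qquad \xi=(b_1-u)_+ .
$$

Since $h_c\le(1+\sigma)u/m+\mathrm{err}$, we have $\mathbb E\xi\le\sigma+m\varepsilon=O(\delta)$. Also

$$
m^2\,\mathbb E\big[\|h-g(X)\|^2\mid\mathcal D,R\big]=m-\Psi,\qquad \Psi=2\sum_T\mu(T)\sum_{l\in T}mh_l-\|b\|^2 .
$$

We claim that

$$
\Psi\le K+4m\sqrt{m/\ell}+2m^2\lambda+2m\xi. \tag{6}
$$

We may assume $\Psi>0$. Cauchy–Schwarz then gives $\|b\|<2\sqrt m$, so $b_\ell\le2\sqrt{m/\ell}$. The sum $\sum_{l\in T}mh_l$ is at most

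- $b_2+\dots+b_{2K+1}$, if $c\notin T$;
- $b_1+\dots+b_K+mb_\ell$, if $c\in T$ and $|T\cap H|\le K$;
- $m^2$ for the remaining sets, which have total mass $\lambda$.

Therefore

$$
\Psi\le(2ub_1-b_1^2)+\sum_{k=2}^K(2b_k-b_k^2)+\sum_{k=K+1}^{2K+1}\big(2(1-u)b_k-b_k^2\big)+2mb_\ell+2m^2\lambda .
$$

The first term is at most $u^2$. The two sums contain $m$ terms in all, and replacing $b_k$ by $\min\{b_k,u\}$ lowers each by at most $2\xi$. To prove (6), it thus suffices to show that

$$
u^2+(K-1)(2u-u^2)+(K+1)\max_{0\le y\le u}\big(2(1-u)y-y^2\big)\le K .
$$

If $u\le1/2$, the maximum is attained at $y=u$, and the left side equals

$$
4Ku-(4K+1)u^2\le\frac{4K^2}{4K+1}<K .
$$

If $u\ge1/2$, the maximum is attained at $y=1-u$, and the left side equals $K-1+u^2+2(1-u)^2$. This is convex in $u$, and it is at most $K$ at both $u=1/2$ and $u=1$. This proves (6).

Taking expectations and using (4) and (5), we get

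$$
\eta\ge\frac{m-K}{m^2}-\frac4{\sqrt{m\ell}}-O(\delta)=\frac1{4K}-\frac4{\sqrt{m\ell}}-O(\delta).
$$

Choose $\ell$ large and then $\delta$ small.

**Part (d).** Use the construction with $K=0$, $m=2$ and $\ell=1$. Now (4) says that $P(c\in X)=O(\delta)$. Hence $\mathbb E\,\mathrm{Acc}(h)=O(\delta)$, and

$$
\mathbb ES(h)\le2\,\mathbb Eh_c\le2\big(\mathbb E\,\mathrm{Acc}(h)+\varepsilon\big)=O(\delta).
$$

On the other hand, $S(g)=1/2$ and $\mathrm{Acc}(g)\ge1/2-\delta$. Choose $\delta$ small. ∎

### C.3 Proof of Theorem 2(a) and (d)

Since $|F|\le\beta^{-2}$, step 3 of Algorithm 2 uses at most $L(1+1/\beta)^{1/\beta^2}$ bins. Step 2 has $B\le L(1+1/\beta)$. So the labeled sample size is $O_\gamma(L)$. Averaged over $X$, the number of unlabeled draws is at most the number of values of $v$, which is at most $1+1/\beta$.

Apply Lemma 2 with $w=\tilde f'$, with $w=0$, and with $c'=c_f$. Conditionally on $(F,f)$, the predictor $h^{\mathrm{bin}}$ has expected calibration error at most $\beta$, and

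$$
\mathbb ES(h^{\mathrm{bin}})\ge\max\{S(f'),0\}-3\beta,\qquad \mathbb E\,\mathrm{Acc}(h^{\mathrm{bin}})\ge\mathrm{Acc}(f)-2\beta .
$$

Together with Lemma 1, this handles the case $F=[L]$. Otherwise let $\nu=\max_{l\notin F}P(Y=l)$. Lemma 2 with a single bin shows that $\mathbb E\nu\le2\beta^2$.

*Calibration of the swap.* Fix $(F,f)$, and write $p(x)$ for the law of $Y$ given $X=x$. The pair $(X,X')$ is exchangeable, so the coin that orders it is independent of $(A,A')$. Thus $Y$ given $(A,A')$ has law $\frac13p(A)+\frac23p(A')$. Given their common value of $v$, the points $A$ and $A'$ are independent.

The report is a function of $Z=(c,v,A')$, and

$$
P(Y=c\mid Z)=\tfrac13\,\mathbb E[p_c(A)\mid c,v]+\tfrac23\,p_c(A').
$$

By the sign tests, $\mathbb E\big|\mathbb E[p_c(A)\mid c,v]-v\big|\le V(f)+\beta$. Moreover,

$$
\mathbb E\,p_c(A')=\sum_{j}\sum_{l\notin F}P\big(c''(X)=l\mid v(X)=j\big)\,P\big(Y=l,\ v(X)=j\big)\le(1+1/\beta)\nu ,
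$$

where $j$ runs over the values of $v$. Averaging over $(F,f)$ gives

$$
\mathbb E\,\big|P(Y=c\mid Z)-v/3\big|\le4\beta. \tag{7}
$$

By Jensen's inequality, conditioning also on the coin in step 5, the final predictor has $\mathbb E[\mathrm{ECE}_L]=O(\beta)$.

*Skill of the swap.* Let $h^\circ=f''(A')/3$. Since $A'=X$ with probability at least $2/3$, independently of $(X,Y)$ through the ordering coin,

$$
S(h^\circ)\ge\tfrac49\,\mathbb Ef''_Y-\tfrac19\,\mathbb E\|f''\|^2=\tfrac13S(f'')-\tfrac29\,\mathbb E\langle f'',e_Y-f\rangle\ge\tfrac13S(f'')-V(f).
$$

The vector $h^{\mathrm{swap}}$ differs from $h^\circ$ only in coordinate $c$. This change costs at most $\mathbb E(P(Y=c\mid Z)-v/3)^2$ in skill, which is at most $4\beta$ on average by (7).

*The mixture.* Disjoint supports give $S(f)=S(f')+S(f'')$. The condition $\rho\le\rho^*(a)$ says exactly that $1-3\rho\ge\max\{\rho,a\}$. Therefore

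$$
\mathbb ES(h)\ge\mathbb E\big[(1-3\rho)\max\{S(f'),0\}+\rho S(f'')\big]-O(\beta)\ge\rho S(g)-O(\beta),
$$

and $\mathbb E\,\mathrm{Acc}(h)\ge a\,\mathrm{Acc}(g)-3\beta$. Taking $C_0$ large proves (a).

For (d), apply Theorem 1(a) with $J=L$, $K=\lceil1/\gamma\rceil$, slack $\gamma/2$, and a sufficiently small $\varepsilon\le\gamma$. The expected accuracy and skill are each within $\gamma$ of those of $g$, or better. Lemma 2 with $w=0$ also gives $\mathbb ES(h)\ge-\gamma$. Finally, $\max\{S(g),0\}\ge\rho S(g)$. ∎

### C.4 Proof of Theorem 2(b) and (c)

Let $\delta\le1/8$ be a constant, to be chosen small in terms of $a$ and $\rho$. Set $\alpha=\delta^4/8$. For $\gamma\le\alpha$ and $L\ge\gamma^{-2}$, use the construction of Appendix B with

$$
m=\lfloor\delta^2/\gamma\rfloor,\qquad K=\lfloor\delta^2m\rfloor,\qquad\sigma=\delta .
$$

Then $\delta^{-2}\le m\le\sqrt L/4$, $m\gamma\le\delta^2$, and $K+1\ge\delta^4/(2\gamma)$. By (3), $N\ge L^{(K+1)/2}\ge L^{2\alpha/\gamma}$. Since $L\ge\delta^{-4}$, we have $\delta^4N\ge L^{\alpha/\gamma}$. It therefore suffices to derive a contradiction from $n\le\delta^4N$.

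Whenever $n\le|\mathcal G|$, Lemma 3 gives $\mathbb E\kappa\le6\delta$. In this subsection, constants in $O(\cdot)$ are absolute.

We also use the calculation behind the Johnson (1962) bound. If nonnegative weights $\omega_T$ sum to at most one, then (3) gives

$$
\Big\|\sum_T\omega_T\mathbf 1_T\Big\|^2\le K+m\max_T\omega_T. \tag{8}
$$

**Part (b).** Use the spiked model with $q=\sqrt{r/m}$, where $r\in(\delta^2,1/3]$ is a constant. Then $1/m<q\le\delta$ and $\|g(T)\|^2\le2/m$.

Fix $(\theta,\mathcal D,R)$, and let $\bar p=\sum_T\mu(T)p_\theta(T)$. The conditional skill is $2\langle h,\bar p\rangle-\|h\|^2$. Our upper bounds on it will be nonnegative, so we may assume that it is positive. Then $\|h\|\le2\|\bar p\|\le6/\sqrt m$. Define

$$
y'=\sum_{T:\,c\in T^+}\mu(T)\mathbf 1_T,\qquad y''=\sum_{T:\,c\notin T^+}\mu(T)\mathbf 1_T .
$$

Coordinatewise,

$$
\bar p\le qe_L+y''/m+\Big(y'/m+\delta\sum_T\mu(T)g(T)\Big).
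$$

By (8), the vector in parentheses has norm at most $(3\delta+\sqrt\kappa)/\sqrt m$. So the conditional skill is at most

$$
M+O(\delta+\sqrt\kappa)/m,\qquad\text{where}\quad M=2qh_L+2\langle h,y''\rangle/m-\|h\|^2 .
$$

If $c=L$, then $y''=0$ and $M\le q^2=r/m$.

If $c\ne L$, let $u=\mu\{T:c\in T\}$. Every entry of $h$ is at most $h_c\le(u+\delta)/m+\mathrm{err}$. In particular, $2qh_L=O(\delta/m+\mathrm{err})$. The vector $y''$ is $1-u$ times an average of indicators of $m$-element sets. Hence

$$
mM\le\max_{0\le b\le u}\big(2(1-u)b-b^2\big)+O(\delta+m\cdot\mathrm{err}).
$$

For $0\le b\le u$, we have $2(1-u)b-b^2\le2b-3b^2\le1/3$.

Let $\pi=P(c=L)$. Taking expectations over the two cases gives

$$
m\,\mathbb ES(h)\le r\pi+(1-\pi)/3+O(\sqrt\delta).
$$

Averaged over $\theta$, the base model has $m\,\mathbb ES(g)=r+(1-q)^2$ and $\mathbb E\,\mathrm{Acc}(g)=q$. Also $\mathbb E\,\mathrm{Acc}(h)\le\pi q+2/m$. The two retention requirements therefore imply

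$$
\rho(1+r)\le r\pi+\frac{1-\pi}3+O(\sqrt\delta),\qquad \pi\ge a-\frac{3\delta}{\sqrt r}.
$$

If $\rho>1/4$, take $r=1/3$. The first inequality gives $\rho\le1/4+O(\sqrt\delta)$. If $\rho>(1-a)/3$, take $r<\rho-(1-a)/3$. The two inequalities give

$$
\rho\le r+\frac{1-a}3+\frac{\delta}{\sqrt r}+O(\sqrt\delta).
$$

In both cases, a small enough $\delta$ gives a contradiction.

**Part (c).** We hide the support of $P_X$, a device familiar from distribution-free impossibility results such as that of Barber (2020). Use the flat model, with $g$ defined on all of $\mathcal F$. Let $\mathcal G$ be a uniformly random subfamily of size $\lfloor\delta^2N\rfloor$, independent of $\theta$. Then $n\le\delta|\mathcal G|$. We define $\mu$ and $\kappa$, and apply Lemma 3, conditionally on $\mathcal G$.

Put

$$
\psi(h,T)=4\langle h,g(T)\rangle-\|h\|^2 .
$$

Since $p_\theta\le2g$, we have $\mathbb ES(h)\le\mathbb E\psi(h,X)$. Also $\psi(h,T)\le\min\{4h_c,4/m\}$.

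Say that $h$ *covers* $T$ if $\psi(h,T)\ge\delta/m$. Suppose $h$ covers $\Lambda\ge1$ sets of $\mathcal F$, and let $\bar g$ be the average of $g$ over them. By (8),

$$
\delta/m\le4\langle h,\bar g\rangle-\|h\|^2\le4\|\bar g\|^2\le4(\delta^2+1/\Lambda)/m .
$$

Hence $\Lambda\le8/\delta$.

Call a member of $\mathcal G$ *new* if it does not occur in $\mathcal D$. Let $E$ be the event that $X$ is new and $h$ covers no new set other than $X$. The test point fails to be new with probability at most $\delta$. The calibrator sees only $g$ and $\mathcal D$, so given $(\mathcal D,X,h)$, the family $\mathcal G$ is uniform among those containing the observed sets. Each unobserved set thus belongs to it with probability at most $\delta^2$. It follows that

$$
P(E^c)\le\delta+(8/\delta)\,\delta^2=9\delta .
$$

Let $U$ be the event that $h$ covers some new set, and let $T^*$ be the first such set in a fixed order. Both are determined by $(\mathcal G,\mathcal D,R)$. On $U\cap E$ we have $X=T^*$, so

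$$
P(U,\ c\in X)\le9\delta+\mathbb E\big[\mathbf 1_U\,\mathbf 1\{c\in T^*\}\,\mu(T^*)\big]\le9\delta+\mathbb E\kappa\le15\delta .
$$

Calibration now gives

$$
\mathbb E[h_c\mathbf 1_U]\le\gamma+P(U,\ Y=c)\le\gamma+30\delta/m .
$$

Outside $U$, either $\psi(h,X)<\delta/m$ or $X$ is not new. Therefore

$$
\mathbb ES(h)\le4\,\mathbb E[h_c\mathbf 1_U]+\delta/m+4\delta/m=O(\delta)/m .
$$

Since $S(g)=1/m$, retention requires $\mathbb ES(h)\ge(\rho-\delta^2)/m$. For $\rho>0$ and small $\delta$, this is a contradiction. ∎
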